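# Equilibrium Problems with Concave Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Legaz and Sosa attached a dual maximization problem to every equilibrium problem. We ask for which bifunctions its objective is concave for every convex feasible set. Consider a real analytic equilibrium bifunction on $\mathbb R^n\times\mathbb R^n$, convex in its second variable, that takes a negative value and whose gradients in that variable do not all lie on one line through the origin. We prove that its duals are concave in exactly three cases: it is quasiconcave in its first variable, it depends on that variable quasiconcavely through an ordinal potential, or it is translation invariant. A version without analyticity holds for nondegenerate $C^2$ bifunctions. For variational inequalities with an analytic operator whose Jacobian has rank at least two somewhere, all duals are concave if and only if the operator is affine and monotone.

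**Key words:** convex analysis, duality, equilibrium problems, Fenchel conjugation, quasiconcavity

## 1. Introduction

Given a non-empty convex set $K\subset X:=\mathbb R^n$, $n\ge2$, and a function $f:X\times X\to\mathbb R$, the equilibrium problem of Blum and Oettli [4] reads

$$\text{(EP): find }x\in K\text{ such that }f(x,y)\ge0\text{ for all }y\in K.$$

Unless otherwise stated, $f$ is of class $C^2$ and has the following properties:

- P1: $f(x,x)=0$ for every $x\in X$.
- P2: $f_x:=f(x,\cdot)$ is convex for every $x\in X$.
- P3: $f$ takes a negative value.

Property P3 only discards the case in which every point of every $K$ is a solution.

Let $f_x^*$ be the Fenchel conjugate of $f_x$, and put

$$i_K(p):=\inf_{x\in K}\langle p,x\rangle,\qquad \phi_K(p):=\inf_{x\in K}f_x^*(p),\qquad K^*:=\{p:i_K(p)>-\infty\}.$$

Martínez-Legaz and Sosa [8] introduced the dual problem

$$\text{(D): maximize }g_K(p):=i_K(p)-\phi_K(p)\text{ over }K^*.$$

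They showed that its value is zero exactly when (EP) has arbitrarily good approximate solutions, and that the solutions of (EP) can be recovered from those of (D). To use this method one must solve (D), and $\phi_K$, being an infimum of convex functions, need not be convex. In both examples of Ref. [8], convex minimization and a quadratic saddle point problem, $g_K$ is concave. How far does this go?

Say that $f$ *has concave duals* if $g_K$ is concave on $K^*$ for every non-empty convex $K$. Three forms of $f$ guarantee this:

**(I)** $f(\cdot,y)$ is quasiconcave for every $y$.

**(II)** $f(x,y)=H(u(x),y)$, where $u:X\to\mathbb R$ is continuous, $H(\cdot,y)$ is continuous and quasiconcave on the interval $u(X)$, and $f(x,y)\ge0$ if and only if $u(y)\ge u(x)$.

**(III)** $f(x,y)=k(y-x)$ for a convex function $k$.

In case (II), the solutions of (EP) are the minimizers of $u$ on $K$. In case (III), they are the minimizers of $\langle\nabla k(0),\cdot\rangle$ on $K$.

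Our main result, Theorem 3.1, says that this list is complete when $f$ is real analytic and the vectors $\nabla_yf(x,y)$ do not all lie on one line through the origin. Under these assumptions, a problem with concave duals is therefore either quasiconcave in $x$ or an optimization problem in disguise. Theorem 3.2 replaces analyticity by nondegeneracy conditions. Examples show that the list is incomplete for general $C^\infty$ bifunctions, and also for analytic ones with collinear gradients.

The duality of Ref. [8] was extended by Lalitha [7], who related it to that of Bigi, Castellani and Kassay [2]. Bianchi and Pini [1] studied a Fenchel dual that is itself an equilibrium problem, and Bigi and Passacantando [3] gave sufficient conditions for convexity properties of gap functions. We know of no earlier necessary condition on $f$ for the concavity of (D).

Two other results are close in spirit. Mosconi [11] characterized minimax equalities that survive perturbations by comparing the differentials of an envelope with those of its members, an idea that also underlies Lemma 2.3. Meyer and Kay [10] proved that one-to-one convexity preserving maps between spaces of dimension greater than one are affine, which gives the affinity in Proposition 3.1 for one-to-one operators. The sufficiency of (I) and (II) is a direct application of Sion's theorem [12]. Our contribution is the converse.

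## 2. Preliminaries

We write

$$P:=\nabla_yf,\qquad Q:=\nabla_xf,\qquad A(x):=P(x,x)=-Q(x,x),\qquad E:=\{x:A(x)=0\}.$$

Thus $x\in E$ if and only if $f_x\ge0$, and $E\ne X$ by P3. The second derivatives of $f$ are the bilinear forms $D_{11}f$, $D_{12}f$, $D_{22}f$, where the first argument of $D_{12}f$ is the direction in $x$. We shall use two further properties:

- P4: For every line $L$ through the origin, the set $\{(x,y):P(x,y)\notin L\}$ is dense.
- (S): $g_K$ is concave for every compact segment $K$.

For analytic $f$, P4 just says that the range of $P$ is not contained in a line through the origin. Since $x\mapsto f_x^*(p)$ is lower semicontinuous, the infimum defining $\phi_K$ is attained when $K$ is compact.

LEMMA 2.1. *If $g_K$ is concave for every polytope $K$, then $f$ has concave duals. This is so whenever $f$ has one of the forms* (I)–(III).

*Proof.* Let $K$ be convex and $p\in K^*$. Along the directed family of polytopes $L\subset K$, the values $i_L(p)$ decrease to the finite number $i_K(p)$, and $\phi_L(p)$ decreases to $\phi_K(p)\ge i_K(p)$. Hence $g_L\to g_K$ on $K^*$, and concavity passes to the limit.

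Now let $K$ be a polytope. Sion's theorem [12] states that $\min_C\sup_Dh=\sup_D\min_Ch$ if $C$ is compact and convex, $D$ is convex, and $h$ is lower semicontinuous and quasiconvex in the first variable and upper semicontinuous and quasiconcave in the second. Apply it to $\langle p,y\rangle-f(x,y)$ on $K\times X$ in case (I), and to $\langle p,y\rangle-H(s,y)$ on $u(K)\times X$ in case (II). In both cases $\phi_K$ is the conjugate of $\max_{x\in K}f_x$, so it is convex.

In case (III), $f_x^*(p)=\langle p,x\rangle+k^*(p)$, whence $g_K=-k^*$. □

LEMMA 2.2. *Assume* (S). *If $\langle A(a),b-a\rangle>0$, then $\langle A(b),b-a\rangle>0$. Moreover, $E$ is convex.*

*Proof.* Suppose that $\langle A(a),b-a\rangle>0\ge\langle A(b),b-a\rangle$, and let $K=[a,b]$. As $f_x^*(A(x))=\langle A(x),x\rangle$, we have $g_K\ge0$ at $A(a)$ and at $A(b)$.

Take $r\ne A(a)$ in $[A(a),A(b)]$ with $\langle r,b-a\rangle>0$. By concavity $g_K(r)\ge0$, so some $x\in K$ satisfies

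$$\langle r,x\rangle\le f_x^*(r)\le i_K(r)=\langle r,a\rangle .$$

This forces $x=a$ and equality in Fenchel's inequality. Hence $r=A(a)$, a contradiction.

It follows that $E\subset\{b:\langle A(a),b-a\rangle\le0\text{ for all }a\}$. The opposite inclusion is obtained by Minty's argument, taking $a=b-tA(b)$ and letting $t\downarrow0$. So $E$ is convex. □

LEMMA 2.3. *Assume* (S).

1. *Let $a\ne b$ and $f(a,y)=f(b,y)>f(x,y)$ for all $x\in(a,b)$. If $\langle P(a,y),b-a\rangle\langle P(b,y),b-a\rangle\ge0$, then $P(a,y)=P(b,y)$.*
2. *If $\langle Q,d\rangle=0$, $D_{11}f(d,d)>0$ and $\langle P,d\rangle\ne0$ at a point $(x,y)$, then $D_{12}f(d,\cdot)=0$ at that point.*

*Proof.* Put $K=[a,b]$, $M=f(a,y)$, $p=P(a,y)$, $q=P(b,y)$ and $r=(p+q)/2$. We have $\phi_K(p)\le\langle p,y\rangle-M$, and likewise for $q$. The sign condition makes $i_K$ affine on $[p,q]$, so (S) gives $\phi_K(r)\le\langle r,y\rangle-M$. Hence, for some $x\in K$,

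$$\langle r,y\rangle-f(x,y)\le f_x^*(r)\le\langle r,y\rangle-M .$$

Therefore $x\in\{a,b\}$ and Fenchel's inequality is an equality. This means that $r\in\{p,q\}$, so $p=q$.

For the second statement, choose $s_j<0<t_j$, tending to $0$, such that the first statement applies to $x+s_jd$ and $x+t_jd$. Divide $P(x+t_jd,y)-P(x+s_jd,y)=0$ by $t_j-s_j$ and pass to the limit. □

The next lemma does not use (S).

LEMMA 2.4. *Assume* P4. *If $P$ and $Q$ are linearly dependent at every point, then $f$ has the form* (III).

*Proof.* Fix $(x,y)$ with $p:=P(x,y)\ne0$, and write $Q(x,y)=-\lambda p$. We first show, by the method of characteristics, that

$$f\text{ and }\nabla f\text{ are constant on }\{(x+d,\,y+\lambda d):d\perp p\}.\tag{1}$$

Fix $d\perp p$ and put $e=p/|p|^2$. The quadratic form $\Theta(Q,P):=\langle P,e\rangle\langle Q,d\rangle-\langle P,d\rangle\langle Q,e\rangle$ satisfies $\Theta(\nabla f)\equiv0$. Differentiating, we see that the $C^1$ vector field $W:=(\nabla\Theta)(\nabla f)$ lies in the kernel of the Hessian of $f$. So $\nabla f$, and hence $W$, is constant on the integral curves of $W$, which are therefore complete straight lines. Since $W(x,y)=(d,\lambda d)$ is orthogonal to $\nabla f(x,y)$, (1) follows.

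Now take $(z,y')$ with $q:=P(z,y')\notin\mathbb Rp$, and write $Q(z,y')=-\lambda'q$. Choose $x'$ with $\langle p,x'-x\rangle=0=\langle q,x'-z\rangle$. By (1), $f_{x'}$ takes the value $f(x,y)$ at $y+\lambda(x'-x)$. It takes the value $f(z,y')$, with gradient $q$, at $y'+\lambda'(x'-z)$. Convexity of $f_{x'}$ yields

$$f(x,y)\ge f(z,y')+\langle P(z,y'),\,y+\lambda(z-x)-y'\rangle .$$

By P4 and continuity this holds for all $(z,y')$. In particular,

$$f(z,\,y+\lambda(z-x))\le f(x,y)\quad\text{for all }z.\tag{2}$$

If $\lambda\ne1$, the map $z\mapsto y+\lambda(z-x)$ has a fixed point, and (2) gives $f(x,y)\ge0$. As $\{P\ne0\}$ is dense, it follows that $f(z,z+v)\le f(x,x+v)$ whenever $f(x,x+v)<0$. Exchanging $x$ and $z$ gives equality.

Thus all the functions $v\mapsto f(x,x+v)$ coincide on the set where they are negative. This set is non-empty and open, and has $0$ in its closure. Hence $A$ is a constant $p_0\ne0$.

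Returning to an arbitrary $(x,y)$ with $P(x,y)\neq0$, we get from (2) and P2 that $f(x,y)\ge\langle p_0,\,y-\lambda x+(\lambda-1)z\rangle$ for all $z$. So $\lambda=1$. By density $P+Q\equiv0$, that is, $f(x,y)=f(0,y-x)$. □

## 3. Concavity of the Dual Problem

We begin by showing that, outside case (III), a single failure of quasiconcavity makes the map $x\mapsto f_x$ have rank at most one.

LEMMA 3.1. *Let $f$ be analytic and satisfy* P4 *and* (S), *and let $P$ and $Q$ be linearly independent at some point. Suppose that $0$ is a strict local minimizer of $t\mapsto f(z_0+td_0,y_0)$. Then:*

1. *$\langle Q(z_0,v),d_0\rangle=0$ for every $v\in X$.*
2. *For every $x$, the vectors $Q(x,v)$, $v\in X$, span a space of dimension at most one.*

*Proof.* For $w=(z,d,y)$ put $\psi_w(t):=f(z+td,y)$. Let $N$ be any open neighborhood of $(z_0,d_0,y_0)$.

*Step 1: the minimizer depends analytically on $w$.* Among the $w\in N$ for which $0$ is a strict local minimizer of $\psi_w$, choose $w_1=(z_1,d_1,y_1)$ for which the order $m$ of the first non-vanishing derivative at $0$ is least. There are $\delta>0$ and an open ball $N_1$ around $w_1$ such that, for $w\in N_1$ and $|t|\le\delta$,

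$$\psi_w^{(m)}(t)>0,\qquad\psi_w(\pm\delta)>\psi_w(0),\qquad(z+td,d,y)\in N .$$

Each such $\psi_w$ has a strict local minimizer $\tau(w)\in(-\delta,\delta)$. By the choice of $m$, its derivatives of orders $1,\dots,m-1$ vanish there. So $\tau(w)$ is the unique zero of $\psi_w^{(m-1)}$ in $[-\delta,\delta]$, and $\tau$ is analytic. By Taylor's formula, $\psi_w'(t)$ has the sign of $t-\tau(w)$ on $[-\delta,\delta]$. Put $\xi(w):=z+\tau(w)d$.

*Step 2: there is $w_2\in N_1$ such that $\langle P(x,y),d\rangle$ does not change sign for $(x,d,y)$ near $(\xi(w_2),d_2,y_2)$.* This is clear unless $\langle P(\xi(w),y),d\rangle\equiv0$ on $N_1$, so assume this identity.

The function $V(w):=f(\xi(w),y)$ satisfies $\nabla_zV=Q$, $\nabla_dV=\tau Q$ and $\nabla_yV=P$, with $P,Q$ evaluated at $(\xi(w),y)$. Our assumption gives $V(w^s)=V(w)$ for small $s$, where $w^s:=(z,d,y+sd)$. Differentiating this identity in $z$, $y$ and $d$, we obtain

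$$sP=(\tau(w)-\tau(w^s))\,Q\quad\text{at }(\xi(w),y).\tag{3}$$

Suppose that $P(\xi(w),y)\ne0$ for some $w$. Then $Q(\xi(w),y)\ne0$. For $(x,y')$ near $(\xi(w),y)$, let $d'$ be the projection of $d$ onto $Q(x,y')^\perp$. The point $w'=(x-\tau(w)d',d',y')$ lies in $N_1$ and $\psi_{w'}'(\tau(w))=0$, so $\xi(w')=x$. By (3), $P$ and $Q$ are dependent on an open set, hence everywhere, contrary to the hypothesis. Therefore $y$ minimizes $f_{\xi(w)}$ for every $w\in N_1$.

We show next that $\tau$ does not depend on $y$. Otherwise, since $\xi$ is a submersion wherever $\nabla_y\tau\ne0$, there is a ball $U$ consisting of points $\xi(w)$ with $\nabla_y\tau(w)\ne0$. The closed set $E$ has empty interior, so we may assume that $\langle A(a),A(b)\rangle>0$ for all $a,b\in U$. Put $e:=A/|A|$ on $U$.

For $x=\xi(w)\in U$, a level hypersurface of $\tau(z,d,\cdot)$ consists of minimizers of $f_x$. The minimizers of an analytic convex function form an affine subspace, so $f_x$ is constant on a hyperplane. By convexity it is constant on all parallel ones. Hence $f_x=\theta_x(\langle e(x),\cdot\rangle)$, where $\theta_x$ is convex and has a unique minimizer. So $\operatorname{dom}f_x^*$ is a subset of $\mathbb Re(x)$ containing $\pm\epsilon e(x)$ for small $\epsilon>0$.

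For $a,b\in U$, the set $\{g_{[a,b]}>-\infty\}=\bigcup_{x\in[a,b]}\operatorname{dom}f_x^*$ is convex by (S). Hence $e(a)-e(b)$ is a multiple of some $e(x)$ with $x\in U$. But $e(a)-e(b)$ is orthogonal to $e(a)+e(b)$, whereas $e(x)$ is not. Thus $e$ is constant on $U$, which contradicts P4.

So $\tau$ is independent of $y$. Then $f_{\xi(w)}$ is minimal on an open set, and hence is identically zero. With $d=d_1$ fixed, the points $\xi(w)$ describe a hypersurface through $z_1$, transversal to $d_1$ and contained in $E$. By Lemma 2.2, $E$ lies in a hyperplane $\{\ell=0\}$, where $\ell$ is affine, and the hypersurface is an open piece of that hyperplane. Consequently

$$f(x,y)=\ell(x)^j\tilde f(x,y),\qquad j\ge1,$$

where $\tilde f$ is analytic and does not vanish identically on $\{\ell=0\}\times X$. As $\tilde f(x,x)=0$, neither does $\nabla_y\tilde f$.

Choose $w_2$ near $w_1$ with $\ell(z_2)=0$, $\tilde f(z_2,y_2)\ne0$ and $\langle\nabla_y\tilde f(z_2,y_2),d_2\rangle\ne0$. Since $\xi(w_2)\in E$, we have $\xi(w_2)=z_2$. Thus $\psi_{w_2}$ has a local minimum at $0$, and $j$ is even. It follows that $\langle P,d\rangle=\ell^j\langle\nabla_y\tilde f,d\rangle$ does not change sign nearby.

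*Step 3: conclusion.* Replace $w_1$ by $(\xi(w_2),d_2,y_2)$, which lies in $N$ and also has order $m$, and repeat Step 1. We may then assume that $\langle P(z+td,y),d\rangle$ does not change sign for $w\in N_1$ and $|t|\le\delta$.

The open set $O:=\{w\in N_1:\tau(w)\ne0\}$ has $w_1$ in its closure. For $w\in O$ there is a unique $r=r(w)\in(-\delta,\delta)\setminus\{0\}$ with

$$f(z+rd,y)=f(z,y).$$

Since $\psi_w'(r)\ne0$, the function $r$ is analytic. Lemma 2.3 gives $P(z+rd,y)=P(z,y)$, so differentiation in $y$ yields $\psi_w'(r)\nabla_yr=0$. Thus $r$ is locally a function of $(z,d)$ alone. By analyticity in the second variable,

$$f(z+r(z,d)d,\,v)=f(z,v)\quad\text{for all }v\in X.\tag{4}$$

As $w\to w_1$ in $O$ we have $r\to0$, so Rolle's theorem gives $\langle Q(z_1,v),d_1\rangle=0$. Since $N$ was arbitrary, the first statement follows.

Finally, differentiate (4) in $z$ and in $d$ and combine the two identities. This gives

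$$Q(z,v)=\langle Q(z+rd,v),d\rangle\,\big(\nabla_zr-r^{-1}\nabla_dr\big).$$

The last vector does not depend on $v$. So the second statement holds for $z$ in an open set, and by analyticity it holds everywhere. □

The rank condition is local. The next lemma derives a global potential from it.

LEMMA 3.2. *Let $f$ be analytic and satisfy* P4, (S) *and statement 2 of Lemma 3.1. Then there is a continuous $u:X\to\mathbb R$ such that $f(x,y)\ge0$ if and only if $u(y)\ge u(x)$, and such that $f_a=f_b$ whenever $u(a)=u(b)$.*

*Proof.* For $a\notin E$, the convex set $C_a:=\{f_a\le0\}$ has interior $\{f_a<0\}$ and boundary $Z_a:=\{f_a=0\}$, on which $\nabla f_a\ne0$. As the boundary of a closed convex set with interior, $Z_a$ is either connected or a pair of parallel hyperplanes. Let $Z_a'$ be its component containing $a$.

We claim that $f_z=f_a$ for all $z\in Z_a'$. The set of $z\in Z_a$ with $f_z=f_a$ is closed. At such a point $Q(z,z)=-\nabla f_a(z)\ne0$, so near $z$ every $Q(\cdot,v)$ is a multiple of $Q(\cdot,z)$. Hence $x\mapsto f_x$ is constant on a piece through $z$ of the level hypersurface of $f(\cdot,z)$. By P1 this piece lies in $Z_a$, so it is a neighborhood of $z$ in $Z_a$. The claim follows.

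Next, no $Z_b'$ is a hyperplane. Suppose that $\Pi=Z_b'$ is one. The set of $a$ with $f(a,b)<0$ is open, and it is non-empty because $Q(b,b)\ne0$. For such $a$ we have $a\notin E$ and $f_a\ne f_b$, so $Z_a'\cap\Pi=\emptyset$. If $Z_a$ is connected, then $f_a<0$ on $\Pi$. Otherwise $Z_a'$ is a hyperplane parallel to $\Pi$. In either case $f_a$ is bounded above on a translate of $\Pi$, so $P(a,\cdot)$ is normal to $\Pi$. This contradicts P4.

Thus $Z_a$ is connected for every $a\notin E$, and so is $\{f_a>0\}$. We have proved:

(α) If $a\notin E$ and $f(a,b)=0$, then $f_b=f_a$.

We need two more facts.

(β) If $a\notin E$ and $f(a,b)>0$, then $f(b,a)<0$.

Indeed, let $c$ be the projection of $b$ onto $C_a$. By (α), $A(c)=\nabla f_a(c)$, which is a positive multiple of $b-c$. Lemma 2.2 gives $b\notin E$, and then (α) excludes $f(b,a)=0$. So $f(\cdot,a)$ has no zero on the connected set $\{f_a>0\}$. It is negative at the point $a+\epsilon A(a)$ of this set for small $\epsilon>0$, which proves (β).

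(γ) The numbers $f(a,b)$ and $f(b,a)$ are never both negative.

Otherwise $Z_a$ and $Z_b$ are disjoint by (α). By connectedness, $Z_a\subset\operatorname{int}C_b$ and $Z_b\subset\operatorname{int}C_a$. Hence $C_a\cup C_b$ is open and closed, so it equals $X$. Then $C_a$ contains a half-space and is itself a half-space, which has been excluded.

Define $x\preceq y$ to mean $f(x,y)\ge0$. This relation is closed, and it is complete by (γ). To prove transitivity, suppose that $f(a,b)\ge0$, $f(b,c)\ge0$ and $f(a,c)<0$. Then $a\notin E$, and $f(a,b)>0$ by (α). Choose $z\in(b,c)$ with $f(a,z)=0$. Then $f_z=f_a$, and (β) gives $f(b,z)<0$. So $b\notin E$, and there is $z'\in(z,c]$ with $f(b,z')=0$, that is, with $f_{z'}=f_b$. Now $f(z',z)=f(b,z)<0$, while $f(z,z')=f(a,z')<0$ by convexity. This contradicts (γ).

By Debreu's theorem [6], every closed complete preorder on $\mathbb R^n$ is represented by a continuous function. Let $u$ represent $\preceq$, and suppose that $u(a)=u(b)$. If $a\notin E$, then (β) gives $f(a,b)=0$, so $f_a=f_b$. The case $b\notin E$ is symmetric. Finally, let $a,b\in E$. The set $E$ consists of the minimizers of $u$ and has empty interior. Hence arbitrarily small balls around $a$ and $b$ contain points $a',b'\notin E$ with $u(a')=u(b')$. Passing to the limit in $f_{a'}=f_{b'}$ completes the proof. □

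THEOREM 3.1. *Let $f$ be real analytic and satisfy* P1–P3, *and assume that the vectors $\nabla_yf(x,y)$ do not all lie on one line through the origin. The following statements are equivalent:*

1. *$f$ has concave duals.*
2. *$g_K$ is concave for every compact segment $K$.*
3. *$f$ has one of the forms* (I), (II), (III).

*Proof.* By Lemma 2.1, only 2 ⇒ 3 needs proof. Suppose that $f$ has neither form (I) nor form (III). By Lemma 2.4, $P$ and $Q$ are independent somewhere. An analytic function that is not quasiconcave on a segment has a strict local minimizer inside that segment. So Lemmas 3.1 and 3.2 apply, and $f(x,y)=H(u(x),y)$ with $u$ as in Lemma 3.2.

It remains to study $H(\cdot,y)$ on an interval $[s_0,s_1]\subset u(X)$ with $s_0<s_1$. Take $a,b$ with $u(a)=s_0$ and $u(b)=s_1$, and replace $a$ by the last point of $[a,b]$ at which $u=s_0$. For $x\in(a,b]$ we then have $f(x,a)<0$. By convexity,

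$$f(x,x')<0\ \text{ for all }x'\in[a,x),\qquad\langle A(x),b-a\rangle>0 .$$

Thus $u$ is an increasing homeomorphism of $[a,b]$ onto $[s_0,s_1]$, and $H(\cdot,y)$ is continuous on $[s_0,s_1]$.

If $H(\cdot,y)$ were not quasiconcave there, the restriction of $f(\cdot,y)$ to $[a,b]$ would have a strict local minimizer $x\in(a,b)$. Statement 1 of Lemma 3.1, with $v=x$, would then give $\langle A(x),b-a\rangle=0$, a contradiction. □

Analyticity can be traded for conditions on the second derivatives and on the critical set $\Sigma:=\{(x,y):Q(x,y)=0\}$. The condition on $\Sigma$ below holds, for instance, if $D_{12}f$ has rank at least two at every point of $\Sigma$.

THEOREM 3.2. *Let $f$ be of class $C^2$ and satisfy* P1–P3. *Assume that $D_{22}f$ is positive definite everywhere and that $\Sigma$ has $(2n-1)$-dimensional Hausdorff measure zero. The following statements are equivalent:*

1. *$f$ has concave duals.*
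2. *$g_K$ is concave for every compact segment $K$.*
3. *$f$ has the form* (I) *or the form* (III).

*Proof.* Again only 2 ⇒ 3 needs proof. Property P4 holds because $P(x,\cdot)$ is a local diffeomorphism.

A closed subset of $\mathbb R^N$ of $(N-1)$-dimensional measure zero misses almost every line in any given direction. So its complement is dense and connected, and every segment is a limit of segments that avoid it. This applies to $\Sigma$. It also applies to almost all sections of $\Sigma$ with $x$ fixed or with $y$ fixed, because these have $(n-1)$-dimensional measure zero by Eilenberg's inequality [9, Theorem 7.7].

Let $\Omega$ be the complement of $\Sigma$. Let $B$ be the set of points of $\Omega$ at which some $d\perp Q$ has $D_{11}f(d,d)>0$. Let $T\subset B$ be the set where such a $d$ can be chosen with $D_{12}f(d,\cdot)\ne0$. Both sets are open.

At a point of $T$, these directions form a non-empty open subset of $Q^\perp$, and by Lemma 2.3 they are all orthogonal to $P$. Hence $P=\mu Q$ on $T$, where $\mu:=\langle P,Q\rangle/|Q|^2$ is $C^1$ on $\Omega$. Differentiating in $y$ and in $x$, we get

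$$D_{22}f(d,d)=\mu D_{12}f(d,d),\qquad D_{12}f(d,d)=\mu D_{11}f(d,d)\qquad(d\perp Q).$$

These identities persist on the closure of $T$ in $\Omega$. There they imply $D_{12}f(d,d)\ne0$ and $D_{11}f(d,d)>0$ for every non-zero $d\perp Q$. So $T$ is closed in $\Omega$. If $T\ne\emptyset$, then $T=\Omega$, and Lemma 2.4 gives (III).

Assume that $T=\emptyset$. We show that $B=\emptyset$. On $B$ we have $D_{12}f(d,\cdot)=0$ for all $d\perp Q$, by linearity. Hence $\nu:=Q/|Q|$ is locally independent of $y$ on $B$, and therefore so is $D_x\nu$. Also,

$$D_{11}f(d,d)=|Q|\,\langle D_x\nu\,d,d\rangle\qquad\text{on }\Omega,\text{ for }d\perp\nu .$$

If $B\ne\emptyset$, choose $(x,y_0)\in B$ such that $\Omega_x:=\{y:(x,y)\in\Omega\}$ is dense and connected. Choose $d\perp\nu(x,y_0)$ with $D_{11}f(d,d)>0$ at $(x,y_0)$. The set of $y\in\Omega_x$ at which $(\nu,D_x\nu)(x,y)=(\nu,D_x\nu)(x,y_0)$ is closed in $\Omega_x$. For each of its points $(x,y)$ belongs to $B$, so it is also open, and it equals $\Omega_x$.

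By density, $D_{11}f(d,d)\ge0$ and $D_{12}f(d,d)=0$ at $(x,x)$. But P1 gives $(D_{11}f+2D_{12}f+D_{22}f)(d,d)=0$ there, contradicting the positive definiteness of $D_{22}f$. So $B=\emptyset$.

We finish with the classical second order argument for quasiconcavity (cf. [5]). Let $\psi(t)=f(z+td,y)$ on a compact interval on which $Q(z+td,y)\ne0$. Splitting $d$ along $Q$ and $Q^\perp$ gives $\psi''\le C|\psi'|$ for a constant $C$. By Gronwall's inequality, $\psi'$ cannot become positive after vanishing, so $\psi$ is quasiconcave. This covers a dense set of segments for almost every $y$, and (I) follows by continuity. □

Suppose that $f$ is strictly monotone, that is, $f(x,y)+f(y,x)<0$ for $x\ne y$. Then (III) is impossible because $k(v)+k(-v)\ge0$, and (II) is impossible because $u$ cannot be one-to-one when $n\ge2$. So, under the assumptions of either theorem, *a strictly monotone bifunction has concave duals if and only if it is quasiconcave in its first variable.*

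For variational inequalities the conclusion is stronger.

PROPOSITION 3.1. *Let $A:X\to X$ be analytic, with Jacobian of rank at least two at some point. Then $f(x,y)=\langle A(x),y-x\rangle$ has concave duals if and only if $A$ is affine and monotone.*

*Proof.* If $A$ is affine and monotone, then $f$ is concave in $x$.

Conversely, apply Theorem 3.1. Form (III) would make $A$ constant. Form (II) would make the sets $\{y:\langle A(a),y-a\rangle\ge0\}$ nested, and the values of $A$ collinear. So (I) holds.

Dividing $f(\cdot,tv)$ by $t\to+\infty$, we see that $h_v:=\langle A(\cdot),v\rangle$ is quasiconcave for all $v$. It is also quasiconvex, since $h_{-v}=-h_v$. Its non-trivial sublevel sets are thus nested half-spaces, and $h_v=\theta_v(\langle c_v,\cdot\rangle)$ for some $c_v\neq0$.

If $h_v$ is not constant, the rank assumption provides a non-constant $h_{v'}$ with $c_{v'}$ independent of $c_v$. The gradient $\theta_v'(s)c_v+\theta_{v'}'(s')c_{v'}$ of $h_{v+v'}$ stays on one line through the origin while $s$ and $s'$ vary independently. Fixing $s'$ with $\theta_{v'}'(s')\ne0$ shows that $\theta_v'$ is constant. Hence $A$ is affine.

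Finally, a quadratic function that is quasiconcave on all of $X$ is concave, so $A$ is monotone. □

The classification extends to the spaces considered in Ref. [8].

PROPOSITION 3.2. *Let $X$ be a real locally convex Hausdorff space, and let $f:X\times X\to\mathbb R$ satisfy* P1–P3, *with every $f_x$ continuous. Assume that $f$ is analytic on $Y\times Y$ for every finite-dimensional subspace $Y$, and that the Gateaux derivatives $f_x'(y)$ do not all lie on one line through the origin of $X^*$. Then $f$ has concave duals if and only if one of* (I), (II), (III) *holds for all these restrictions.*

*Proof.* For a polytope $K\subset Y$, let $g_K^Y$ be the dual objective of the restriction. Since $f_x$ is continuous, $(f_x|_Y)^*(q)=\min\{f_x^*(p):p|_Y=q\}$ by the Hahn–Banach theorem. Hence

$$g_K^Y(q)=\sup\{g_K(p):p|_Y=q\},$$

which is concave if $g_K$ is.

Conversely, $f_x^*(p)$ is the limit of the increasing net $(f_x|_Y)^*(p|_Y)$ of lower semicontinuous functions of $x\in K$. Compactness of $K$ gives $g_K(p)=\inf_{Y\supset K}g_K^Y(p|_Y)$. The reduction to polytopes in Lemma 2.1 remains valid, so $f$ has concave duals if and only if all its restrictions do.

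Theorem 3.1 applies to every sufficiently large $Y$. Each of the three forms passes to subspaces, and the subspaces form a directed family, so one form holds for all of them. □

We end with four examples in $\mathbb R^n$.

**Example 1.** Let $f(x,y)=\langle\alpha x+q,y-x\rangle+\frac12|y-x|^2$, with $q\ne0$. Here $D_{11}f=(1-2\alpha)I$ and $D_{12}f=(\alpha-1)I$. By Lemma 2.1 and Theorem 3.2, $f$ has concave duals exactly when $\alpha\ge\frac12$ or $\alpha=0$. The isolated value $\alpha=0$ is case (III).

**Example 2.** The monotone bifunction $f(x,y)=(1+|x|^2)(|y|^2-|x|^2)$ has the form (II), with $u(x)=|x|^2$ and $H$ strictly concave in its first variable. It is not translation invariant. It does not have the form (I) either, since $0$ is a strict local minimizer of $f(\cdot,y)$ when $|y|>1$.

**Example 3.** Add $\epsilon\eta$ to the bifunction of Example 2, where $\eta$ is smooth, has compact support in $\{|x|>1,\ |y|<\frac12\}$, and is not radial in $x$. For small $\epsilon>0$, the new bifunction $f$ satisfies P1–P3, has $D_{22}f$ positive definite, and is strictly concave in $x$ when $|y|<\frac12$.

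Let $K$ be a polytope and $M:=\max_{x\in K}f_x$. The maximizers of $f(\cdot,y)$ on $K$ share one gradient $P$: the maximizer is unique if $|y|<\frac12$, and otherwise its norm is unique. Hence $M$ is differentiable, and it grows superlinearly. So every $p$ equals $\nabla M(y)=\nabla f_x(y)$ for some $y$ and some $x\in K$ with $f_x(y)=M(y)$. This gives $\phi_K=M^*$, and $f$ has concave duals.

Forms (I) and (III) fail as in Example 2. Form (II) fails because there are $a,b$ with $|a|=|b|$ and $f(a,b)=f(b,a)=0$ but $f_a\ne f_b$. Thus analyticity cannot be weakened to $C^\infty$ in Theorem 3.1, and the condition on $\Sigma$ cannot be dropped from Theorem 3.2.

**Example 4.** Put $v=y_1-x_1+2\pi$ and

$$f(x,y)=v^2-4\pi^2+\tfrac12\sin x_1\,(1-\cos v).$$

This bifunction is analytic and satisfies P1–P3, but its gradients $P$ lie on $\mathbb Re_1$. Both $\partial f/\partial y_1$ and $-\partial f/\partial x_1$ have the sign of $v$. Hence $F(x_1,s):=f_x^*(se_1)$ increases with $x_1$ for $s>0$ and decreases for $s<0$.

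If a polytope $K$ projects onto $[a,b]$ in the first coordinate, then $g_K(se_1)$ equals $as-F(a,s)$ for $s\ge0$ and $bs-F(b,s)$ for $s\le0$, while $g_K=-\infty$ off $\mathbb Re_1$. Both pieces are concave, with value $-4\pi^2$ and slope $2\pi$ at $0$. So $f$ has concave duals.

It is not translation invariant, and (I) and (II) fail because $f(x,y)\to+\infty$ as $|x_1-y_1|\to\infty$. The assumption on the gradients in Theorem 3.1 therefore cannot be dropped.
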